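# The Least Cautious Safe Preferences under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent observes $t$ independent draws from a large outcome space. Her structured models sort the outcomes into a fixed number of categories of size $k$ and treat those in a category as equally likely. She may adopt any history-dependent preference that is safe: whatever the menu and the true distribution, with high probability her choice is worth at least the maxmin payoff. For true distributions with bounded likelihood ratios, I find the least cautious safe preference as $k$ grows, at every growth rate of $t$. It is maxmin within categories while $t=O(\sqrt k)$, on acts whose worst payoffs are not confined to a vanishing fraction of outcomes. It then takes a mean-variance form, incorporates the $m$-th moment of the likelihood ratio as $t$ passes $k^{1-1/m}$, becomes rank dependent, and reaches expected utility under the truth when $t/k$ diverges. No safe rule that ignores the names of outcomes is asymptotically less cautious. If names are assigned at random, other safe rules can be so only on an exponentially small fraction of the relabelings of any act.

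## 1 Introduction

An agent who finds that her model is wrong can replace it, or she can keep it and hedge against its errors. Robust control (Hansen and Sargent, 2001) describes the second response. Lanzani (2025) makes it depend on the evidence. His agent penalizes departures from her models by relative entropy, and her concern for misspecification grows with their average log-likelihood ratio against a set of unstructured alternatives. He shows that this rule approximately secures the maxmin payoff and costs little when the models are nearly correct.

Two questions remain. First, the decision criterion is assumed, and performance is used only to select its parameter. Which preference would performance itself select? Second, the unstructured alternatives contain the data-generating process (DGP) and stay fixed as data accumulate. The agent could therefore learn the DGP. Why does she hedge?

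The natural answer to the second question is complexity: there may be enough data to see that a model is wrong and too few to see where. This paper formalizes that answer and shows that it settles the first question too.

I let the number of outcomes, of order $k$, grow with the number of observations $t$. The data are exogenous and i.i.d. The structured models are coarse, in that they treat all the outcomes in a category alike. The agent may use any rule that maps histories into certainty equivalents. The only requirement is a finite-date version of Lanzani's safety, imposed uniformly over menus and DGPs.

Maxmin is safe, so the issue is how much caution the evidence lets the agent give up. For DGPs with bounded likelihood ratios, Theorems 1 and 2 give the asymptotically exact answer.

| Experience | Least cautious safe criterion, within each category |
|---|---|
| $1\ll t\lesssim k^{1/2}$ | Maxmin, on acts with a nonnegligible worst case |
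| $k^{1/2}\ll t\lesssim k^{2/3}$ | Worst case over a $\chi^2$ ball (mean-variance) |
| $k^{1-1/m}\ll t\lesssim k^{1-1/(m+1)}$ | Worst case given $m$ moments of the likelihood ratio |
| $t=k^{1-o(1)}$, $t\ll k$ | Rank dependent |
| $t\sim ck$ | Average of rank-dependent evaluations |
| $t\gg k$ | Expected utility under the DGP |

An explicit rule attains these values and is safe at all dates simultaneously. Conversely, they bound every safe rule that ignores the names of outcomes. When names are assigned at random, they bound every other safe rule on all but an exponentially small fraction of the relabelings of each act. No axiom on attitudes toward uncertainty is imposed, so both the functional forms and their parameters are conclusions.

The stages come from coincidences. Repeated outcomes appear after about $\sqrt k$ draws, and their frequency reveals the variance of the model's errors. Triple repetitions appear after about $k^{2/3}$ draws and reveal the third moment, and so on. As long as $t\ll k$, however, almost no outcome has been seen. The agent learns the distribution of the errors but not their location, and safety forces her to place them where they hurt most.

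Three implications follow. First, safety is compatible with expected utility under correct specification exactly when $t\gg\sqrt k$. In contrast, the log-likelihood ratio against all distributions produces a diverging concern whenever $t\ll k$. Second, when the errors have infinite support, an agent who has learned $m$ moments gives a bad event of small model probability $s$ a weight of order $s^{1-1/m}$. Third, for such errors, a relative entropy ball of the true radius is too bold while finitely many moments are known, and too cautious once all are.

### 1.1 Related Literature

**Concern for Misspecification** Strzalecki (2011) and Cerreia-Vioglio et al. (2024) axiomatize static criteria. Anderson et al. (2003) and Lanzani (2025) tie the parameter of such a criterion to statistical evidence, and Epstein and Schneider (2007) use likelihoods to revise a set of priors. In these learning models the form of the preference is a primitive. The forms derived here are those of Gilboa and Schmeidler (1989), the constraint version of the mean-variance preferences in Maccheroni et al. (2006), and Yaari (1987), together with a sequence of criteria between the last two.

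**Statistical Foundations for Caution** The closest conceptual precedent is Al-Najjar (2009), who shows that the need to learn uniformly over many events generates ambiguity. The closest optimality theorem is due to Van Parys et al. (2021). They fix a finite outcome space and show that a relative entropy ball around the empirical distribution gives the least conservative evaluation with a prescribed exponential rate of disappointment. I ask their type of question when the DGP cannot be learned, and obtain different criteria. Che et al. (2026) study robust learning of a binary state under minimax regret.

**Large Alphabets** The statistical thresholds are known. Paninski (2008) establishes the $\sqrt k$ threshold for testing uniformity, and Acharya et al. (2017) the $k^{1-1/m}$ thresholds for estimating integer moments by collisions. Raskhodnikova et al. (2009) and Valiant (2011) obtain lower bounds by matching moments, and Valiant and Valiant (2011) show that estimating entropy takes nearly $k$ observations. That the size of an error can be estimated before its direction also underlies the confidence sets of Li (1989). I borrow collision counts and moment matching from this literature, a permanent bound from Han and Niles-Weed (2024), and concentration on permutations from Maurey (1979). The contribution here is the exact greatest safe evaluation of all acts at once.

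## 2 Decision Criterion

### 2.1 Structured Models

Let $X$ be a fixed set of $d$ *categories*, and let the outcome space be $Y=X\times\{1,\dots,k\}$. The set of structured models is
$$Q=\{q^\theta:\theta\in\Delta(X)\},\qquad q^\theta(x,i)=\theta_x/k .$$
With $d=1$ there is a single benchmark, for instance a nonatomic model whose outcome space has been cut into $k$ equally likely pieces.

Outcomes are i.i.d. according to a DGP $p\in\Delta(Y)$. Write $\ell_p(y)=kp(y)$. The *profile* of $p$ in category $x$ is the distribution
$$F^p_x=\frac1k\sum_{i=1}^k\delta_{\ell_p(x,i)} .$$
For a measure $H$ on $\mathbb R_+$, let $M_j(H)=\int w^j\,\mathrm dH(w)$. Then $M_1(F^p_x)$ is the probability of category $x$, which is also the best-fitting parameter. Up to this scale factor, $F_x^p$ is the distribution of the likelihood ratio between the DGP and the best-fitting model. In particular, $p\in Q$ exactly when all its profiles are degenerate.

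All limits are taken as $k\to\infty$, possibly along a subsequence. Safety will be required under every DGP. Caution will be measured along sequences $(p_k)$ that satisfy the following condition.

**Assumption 1.** (i) There is $B<\infty$ with $\ell_{p_k}\le B$ for all $k$. (ii) For every $x$, $F^{p_k}_x$ converges weakly to some $F_x$ with $\theta_x:=M_1(F_x)>0$.

Part (i) is the analogue, uniform in $k$, of the bound on likelihood ratios in Lanzani (2025). Given (i), the profiles always converge along a subsequence. The agent knows neither $B$ nor $(F_x)_{x\in X}$.

### 2.2 Preference Evolution

An *act* is a utility vector $u\in[0,1]^Y$, and a *menu* is a nonempty finite set of acts. A history is a sequence $h=(y_1,\dots,y_t)$. Let $n_h(y)$ be the number of occurrences of $y$ in $h$. Bold letters denote random histories and random DGPs.

A *rule* $I$ assigns to every $k$, history $h$ and act $u$ a certainty equivalent $I(u|h)\in[0,1]$, with $I(z|h)=z$ for every constant act $z$. From a menu, the agent chooses an act that maximizes $I(\cdot|h)$. Throughout, $t=t_k\to\infty$ is a sequence of dates and $\mathbf h$ is the history at date $t_k$.

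**Definition 1.** Let $\varepsilon\ge0$. A rule $I$ is *$\varepsilon$-safe* at $(t_k)$ if
$$\sup_{p\in\Delta(Y)}\ \sup_{\text{menus }A}\ \mathbb P_p\Big(\exists u\in\operatorname*{argmax}_{A}I(\cdot|\mathbf h):\ \mathbb E_p[u]<\max_{a\in A}\min_{y\in Y}a(y)-\varepsilon\Big)\to0 .$$

Lanzani's condition concerns long-run average payoffs in a given decision problem. Definition 1 asks for the same payoff guarantee at a given date, from a preference that must serve for every menu.

Let $\Gamma$ be the group of permutations of $Y$ that preserve each category. A history splits the categories into *cells*
$$Y_{x,n}(h)=\{(x,i):n_h(x,i)=n\},\qquad n\ge 0.$$
Let $\Gamma(h)$ be the group of permutations that preserve each cell. For $\sigma\in\Gamma(h)$, the act $u\circ\sigma$ is a *relabeling* of $u$. It has the same distribution as $u$ under every structured model and in the sample.

A rule is *neutral* if $I(u\circ\gamma|h')=I(u|h)$ whenever $\gamma\in\Gamma$ and $n_{h'}=n_h\circ\gamma$. Average robust control with the log-likelihood ratio against $\Delta(Y)$ is one example.

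## 3 The Least Cautious Safe Preference

### 3.1 Stages of Experience

**Definition 2.** The sequence $(t_k)$ is in

1. *stage $m$*, for $m\in\{1,2,\dots\}$, if $t/k^{1-1/m}\to\infty$ and $t=O(k^{1-1/(m+1)})$;
2. *stage $\infty$* if $t/k^\beta\to\infty$ for every $\beta<1$ and $t/k\to0$;
3. the *proportional stage* if $t/k\to c\in(0,\infty)$;
4. the *final stage* if $t/k\to\infty$.

By a diagonal argument, every divergent sequence of dates has a subsequence in one of these stages. If $t=\lfloor k^\beta\rfloor$ with $\beta\in(0,1)$, the stage is $\lceil\beta/(1-\beta)\rceil$.

For a distribution $G$ on $[0,1]$ and a distribution $H$ on $\mathbb R_+$ with finite mean, let
$$\rho(G,H)=\int_0^1G^{-1}(s)\,H^{-1}(1-s)\,\mathrm ds,$$
where $G^{-1}$ and $H^{-1}$ are quantile functions. By the rearrangement inequality, this is the least value of $\mathbb E[UW]$ over couplings of $U\sim G$ and $W\sim H$. Let $G^u_x$ be the distribution of $u(x,i)$ when $i$ is uniform. For $2\le m<\infty$, let
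$$K_m(F)=\{H\in\Delta(\mathbb R_+):M_j(H)=M_j(F)\text{ for }j<m,\ M_m(H)\le M_m(F)\}.$$

Given $(p_k)$ satisfying Assumption 1, the *criterion of the stage*, denoted by $V$, is defined as follows. In stages $1$, $m$ and $\infty$ it is, respectively,
$$V_1(u)=\sum_{x}\theta_x\min_i u(x,i),$$
$$V_m(u)=\sum_x\min_{H\in K_m(F_x)}\rho(G^u_x,H),$$
$$V_\infty(u)=\sum_x\rho(G^u_x,F_x).$$

In the proportional stage, define numbers $\pi_{x,n}>0$ and distributions $F_{x,n}$ by
$$\pi_{x,n}F_{x,n}(\mathrm dw)=e^{-cw}\frac{(cw)^n}{n!}F_x(\mathrm dw).$$
Thus $F_{x,n}$ is the empirical Bayes posterior of Robbins (1956) for an outcome seen $n$ times. Let $G^{u,h}_{x,n}$ be the distribution of $u$ on the cell $Y_{x,n}(h)$, or $\delta_0$ if the cell is empty. The criterion is
$$V^c(u|h)=\sum_x\sum_{n\ge0}\pi_{x,n}\,\rho\big(G^{u,h}_{x,n},F_{x,n}\big).$$
In the final stage, the criterion is expected utility under the actual DGP.

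Let $\mathcal U$ be the set of all acts, except in stage 1. There, fix any $\eta\in(0,1)$ and let $\mathcal U$ consist of the acts that, in each category, attain their minimum over that category on at least $\eta k$ outcomes.

### 3.2 A Safe Rule

Fix positive integers $J=J_k\to\infty$ with $J_k\le\log k$. After a history $h$ of length $t$, submit each $p\in\Delta(Y)$ to the following tests.

**(T1)** For every $x$ and every $j\in\{1,\dots,J\}$ with $t\ge J^6k^{1-1/j}$,
$$\big|\hat M_{x,j}-M_j(F_x^p)\big|\le\frac{1+M_j(F^p_x)}{J},\qquad\text{where }\ \hat M_{x,j}=k^{j-1}\binom tj^{-1}\sum_i\binom{n_h(x,i)}j .$$

**(T2)** If $t\le k^{3/2}$, then for every $x$ and all $a,n\in\{0,\dots,J\}$, the statistic
$$\frac1k\sum_{y\in Y_{x,n}(h)}e^{-a\ell_p(y)}$$
is within $1/J$ of its expectation under $p$.

**(T3)** If $t\ge k$, then $\|p-n_h/t\|_1\le\sqrt{dk/t}+t^{-1/4}$.

Let $C(h)$ be the set of DGPs that pass all the tests, or $\Delta(Y)$ if none does. Define the neutral rule
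$$I^*(u|h)=\min_{p\in C(h)}\mathbb E_p[u].$$

**Theorem 1.**

1. *Uniformly over $p\in\Delta(Y)$, with $\mathbb P_p$-probability tending to one, $p$ passes all the tests at all dates. In particular, $I^*$ is $0$-safe at every sequence of dates.*
2. *Let $(p_k)$ satisfy Assumption 1, and let $(t_k)$ be in one of the stages, with criterion $V$. If this is stage $m<\infty$, suppose that $t_k\ge J_k^6k^{1-1/m}$ for large $k$. Then, in probability under $p_k$,*
$$\sup_{u\in\mathcal U}\big|I^*(u|\mathbf h)-V(u|\mathbf h)\big|\to0 .$$

The condition in part 2 can always be met by letting $J_k$ grow slowly. The single choice $J_k=\lfloor\log k\rfloor$ meets it for all the sequences $t=\lfloor k^\beta\rfloor$.

### 3.3 Normative Benchmark

The main result is that safety allows nothing better.

**Theorem 2.** *Let $(p_k)$ satisfy Assumption 1, and let $(t_k)$ be in one of the stages, with criterion $V$. Let $I$ be $\varepsilon$-safe at $(t_k)$, and let $\delta>0$.*

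1. *Suppose the DGP is $p_k\circ\gamma$, with $\gamma$ uniform on $\Gamma$. There is $\kappa>0$ such that, with probability tending to one, every $u\in\mathcal U$ satisfies*
$$I(u\circ\sigma|\mathbf h)\le V(u\circ\sigma|\mathbf h)+\varepsilon+\delta$$
*for all but a fraction $e^{-\kappa k}$ of the permutations $\sigma\in\Gamma(\mathbf h)$.*
2. *Suppose the DGP is $p_k$ and $I$ is neutral. With probability tending to one, $I(u|\mathbf h)\le V(u|\mathbf h)+\varepsilon+\delta$ for all $u\in\mathcal U$.*

The exceptional fraction in part 1 cannot be removed. A rule can single out one act in advance, value it slightly below its sample mean, and remain safe. The theorem says that such devices reach almost none of the relabelings of any act.

The proof has three steps. First, a safe rule cannot overvalue any act, because the overvalued acts could be collected in one menu. Second, the history does not distinguish the DGP from its rearrangements within cells, so the rule must be safe against most of them. Concentration of measure turns "most" into "all but exponentially few." Hence almost every relabeling of an act is valued as though the errors were arranged against it. Third, in stage $m$ the history also fails to separate the true profile from any profile with the same first $m$ moments, and the rule must be safe against those as well.

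## 4 Attitudes toward Uncertainty

### 4.1 Correct Specification and Mean-Variance

Besides safety, Lanzani (2025) asks that concern do no harm under correct specification. The next result determines when both are possible here.

**Corollary 1.** *Let $\varepsilon\in[0,1)$, and let $p_k=q^\theta$ for a fixed $\theta$ with full support. There is a rule that is $\varepsilon$-safe at $(t_k)$ and satisfies $\sup_u|I(u|\mathbf h)-\mathbb E_{p_k}[u]|\to0$ in probability if and only if $t_k/\sqrt k\to\infty$.*

The log-likelihood ratio of $Q$ against $\Delta(Y)$ misses this threshold. Every observed outcome has empirical probability at least $1/t$ and model probability at most $1/k$. Therefore
$$LLR(h,Q)/t\ge\log(k/t)$$
at every history, and a concern proportional to this statistic diverges whenever $t/k\to0$.

Just beyond $\sqrt k$, the appropriate measure of misspecification is $\chi_x=M_2(F_x)/\theta_x^2-1$, the excess rate of repeated outcomes in category $x$.

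**Corollary 2.** *The criterion of stage 2 is*
$$V_2(u)=\sum_x\theta_x\min\Big\{\sum_i r_i\,u(x,i):\ r\in\Delta(\{1,\dots,k\}),\ k\sum_ir_i^2-1\le\chi_x\Big\}.$$
*Let $\bar u_x$ and $\mathrm{sd}_x(u)$ be the mean and standard deviation of $G^u_x$. If $\sqrt{\chi_x}\,(\max_iu(x,i)-\bar u_x)\le\mathrm{sd}_x(u)$ for every $x$, then*
$$V_2(u)=\sum_x\theta_x\big(\bar u_x-\sqrt{\chi_x}\,\mathrm{sd}_x(u)\big).$$

### 4.2 Probability Weighting and Relative Entropy

Let $d=1$, and view $V_m$ as a function of the distribution $G$ of utility under the model. Then
$$V_\infty(G)=\int_0^1\varphi\big(G((z,1])\big)\,\mathrm dz,\qquad\varphi(s)=\int_0^sF^{-1}(v)\,\mathrm dv .$$
This is a rank-dependent criterion whose weighting function is the Lorenz curve of the true probabilities.

To compare stages, let $\psi_m(s)=1-V_m(s\delta_0+(1-s)\delta_1)$ be the weight given to a bad event of model probability $s$.

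**Example 1.** Half of the outcomes are 50% more likely than the model says, and the others are 50% less likely. A loss with model probability $1\%$ receives weight $100\%$ in stage 1, about $6\%$ in stage 2, and $1.5\%$ in stage $\infty$.

The two criteria of Hansen and Sargent (2001) are, for $U\sim G$, the multiplier criterion $-\lambda^{-1}\log\mathbb E[e^{-\lambda U}]$ and the constraint criterion
$$R_r(G)=\inf\{\mathbb E[ZU]:Z\ge0,\ \mathbb E[Z]=1,\ \mathbb E[Z\log Z]\le r\}.$$
The limiting relative entropy of the DGP from the model is $r(F)=\int w\log w\,\mathrm dF(w)$.

**Proposition 1.** *Let $d=1$, and let $F$ have bounded, infinite support.*

1. *For $2\le m<\infty$, $\psi_m(s)/s^{1-1/m}$ is bounded away from $0$ and $\infty$ as $s\to0$.*
2. *For $2\le m\le\infty$, $V_m$ is neither a multiplier nor a constraint criterion, for any parameter value.*
3. *For $2\le m<\infty$, there is $G$ with $R_{r(F)}(G)>V_m(G)$. In contrast, $R_{r(F)}\le V_\infty$, with strict inequality for some $G$.*

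By Theorem 2, in a finite stage no $0$-safe neutral rule can be as bold as the entropy ball of the true radius. In stage $\infty$ that ball is attainable, but a less cautious criterion is attainable too.

## 5 Discussion

### 5.1 The Scope of Safety

Definition 1 requires one preference to be safe on all menus, and the menus used in the proof are large. An agent who knows that she will face only a short list of acts can evaluate them by their sample means. Safety is also required under all DGPs. If the errors are known to be smooth or sparse, less caution may suffice.

### 5.2 Endogenous Data and Other Models

Lanzani (2025) allows general structured models and action-dependent data, and he lets $t$ grow in a fixed environment. His results are therefore consistent with those above. Since part 1 of Theorem 1 holds at all dates at once, $I^*$ remains safe when the agent chooses when to stop sampling. Theorem 2 is proved only for exogenous data and for models that are uniform within categories.

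## A Appendix

"With high probability" means with probability tending to one. For distributions on $\mathbb R_+$ with finite means, let $\mathcal W(H,H')=\int_0^1|H^{-1}-H'^{-1}|$. Convergence in $\mathcal W$ is equivalent to weak convergence together with convergence of the means. For every $G$,
$$|\rho(G,H)-\rho(G,H')|\le\mathcal W(H,H').\tag{1}$$

I use McDiarmid's inequality: if changing one of $t$ independent arguments changes $f$ by at most $b$, then $\mathbb P(f-\mathbb Ef>a)\le\exp(-2a^2/(tb^2))$.

**Proof of Theorem 1, Part 1.** *Test (T1).* Fix $x$ and $j\le J$. Let $M=M_j(F^p_x)$ and $S_l=\sum_ip(x,i)^l$, so that $M=k^{j-1}S_j$. The statistic $\hat M_{x,j}/k^{j-1}$ is the average, over sets of $j$ dates, of the indicator that the same outcome of category $x$ occurs at all of them. Hence $\mathbb E\hat M_{x,j}=M$.

Indicators of disjoint sets are independent. If two sets share $l\ge1$ dates, the product of their indicators has mean $S_{2j-l}\le S_j^{2-l/j}$, by monotonicity of norms. The fraction of pairs of sets that share exactly $l$ dates is at most $\binom jl(j/t)^l$. At $t_0=\lceil J^6k^{1-1/j}\rceil$, therefore,
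$$\operatorname{Var}\hat M_{x,j}\le\sum_{l=1}^j\binom jl\Big(\frac{jk^{1-1/j}}{t_0}\Big)^lM^{2-l/j}\le(1+M)^2\big(e^{j^2/J^6}-1\big)\le\frac{2(1+M)^2}{J^4}.$$
As a U-statistic, $\hat M_{x,j}$ is a reverse martingale in $t$. By Doob's maximal inequality, the test fails at some $t\ge t_0$ with probability at most $2/J^2$. Summing over $x$ and $j$ gives at most $2d/J$.

*Test (T2).* Changing one observation changes the statistic by at most $2/k$. Each test thus fails with probability at most $2\exp(-k^2/(2tJ^2))\le2\exp(-\sqrt k/(2J^2))$. There are at most $d(J+1)^2k^{3/2}$ tests over all positive dates, and $J\le\log k$, so the total failure probability vanishes.

*Test (T3).* The distance has mean at most $\sum_y\sqrt{p(y)/t}\le\sqrt{dk/t}$, and one observation changes it by at most $2/t$. The total failure probability is at most $\sum_{t\ge k}e^{-\sqrt t/2}\to0$.

None of these bounds depends on $p$. Finally, if $p\in C(h)$ and $u$ maximizes $I^*(\cdot|h)$ on $A$, then $\mathbb E_p[u]\ge I^*(u|h)\ge I^*(a|h)\ge\min_ya(y)$ for every $a\in A$. ∎

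Define the value of the worst relabeling of an act by
$$L(u;p,h)=\min_{\sigma\in\Gamma(h)}\mathbb E_p[u\circ\sigma]\le\mathbb E_p[u].$$

**Lemma 1.**

1. *For all $u$, $p$ and $h$ of length $t$,*
$$0\le L(u;p,h)-\sum_x\rho(G^u_x,F^p_x)\le2t\max_yp(y).$$
2. *Let $t/k\to c\in(0,\infty)$. Suppose that $p'_k$ passes (T2) at a history $h_k$ of length $t_k$, and that $F^{p'_k}_x\to F_x$ in $\mathcal W$ for every $x$. Then $\sup_u|L(u;p'_k,h_k)-V^c(u|h_k)|\to0$.*

**Proof.** (1) By the rearrangement inequality, the sum equals $\min_{\gamma\in\Gamma}\mathbb E_p[u\circ\gamma]$. Since $\Gamma(h)\subseteq\Gamma$, the first inequality follows.

Take a minimizing $\gamma$. For each observed outcome $y$ in turn, compose $\gamma$ on the left with the transposition of $y$ and $\gamma(y)$. Each step fixes $y$, changes at most two values, and leaves earlier fixed points in place. The resulting permutation preserves categories and fixes every observed outcome, so it lies in $\Gamma(h)$. It differs from the original at no more than $2t$ points.

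(2) Let $\nu_{x,n}=k^{-1}\sum_{y\in Y_{x,n}(h_k)}\delta_{\ell_{p'_k}(y)}$. For fixed integers $a,n\ge0$, (T2) gives
$$\int e^{-aw}\,\mathrm d\nu_{x,n}=\int e^{-aw}\binom tn\Big(\frac wk\Big)^n\Big(1-\frac wk\Big)^{t-n}\mathrm dF^{p'_k}_x+o(1).$$
The binomial probability is at most one and converges to $e^{-cw}(cw)^n/n!$ uniformly on compact sets. So the right side converges to $\pi_{x,n}\int e^{-aw}\,\mathrm dF_{x,n}$.

Thus all moments of the image of $\nu_{x,n}$ under $w\mapsto e^{-w}$ converge, and $\nu_{x,n}\to\pi_{x,n}F_{x,n}$ weakly. Since $\nu_{x,n}\le F^{p'_k}_x$, the function $w$ is uniformly integrable, and the first moments converge too. Hence the mass of $\nu_{x,n}$ tends to $\pi_{x,n}$, and its normalization $\bar\nu_{x,n}$ tends to $F_{x,n}$ in $\mathcal W$.

Rearranging within each nonempty cell gives
$$L(u;p'_k,h_k)=\sum_{x,n}\nu_{x,n}(\mathbb R_+)\,\rho\big(G^{u,h_k}_{x,n},\bar\nu_{x,n}\big).$$
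By (1), each term differs from the corresponding term of $V^c$ by $o(1)$, uniformly in $u$. For each $x$, the terms of $L$ with $n>N$ sum to at most $M_1(F_x^{p'_k})-\sum_{n\le N}M_1(\nu_{x,n})$. This converges to $\sum_{n>N}\pi_{x,n}M_1(F_{x,n})$, which also bounds the tail of $V^c$ and vanishes as $N\to\infty$. ∎

The next lemma uses the following fact. Let $\mu$ be a finite measure on a bounded interval, with at least $m+1$ support points. The Gram matrix of $1,w,\dots,w^m$ in $L^2(\mu)$ is invertible. So for every $e\in\mathbb R^{m+1}$ there is a polynomial $P_e$ of degree at most $m$, linear in $e$, such that
$$\int w^jP_e\,\mathrm d\mu=e_j\quad(0\le j\le m),\qquad|P_e|\le C_\mu\|e\|_\infty\ \text{ on the interval}.\tag{2}$$

**Lemma 2.** *Let $2\le m<\infty$, and let $F_k\to F$ be distributions on $[0,B]$.*

1. *$K_m(F)$ is compact in $\mathcal W$. If $M_j(H_k)\to M_j(F)$ for all $j\le m$, then the $\mathcal W$-distance from $H_k$ to $K_m(F)$ vanishes.*
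2. *The following holds for a dense set of $H\in K_m(F)$. For large $k$ there are distributions $H_k$, all supported in one bounded interval, such that $H_k\to H$ and $M_j(H_k)=M_j(F_k)$ for all $j\le m$.*

**Proof.** (1) A bound on the $m$-th moments gives tightness and uniform integrability of $w^j$ for $j<m$. Along a weakly convergent subsequence, the lower moments therefore converge, and they include the mean. The $m$-th moment is lower semicontinuous. Both claims follow.

(2) For $H=F$, take $H_k=F_k$. Otherwise $H-F$ is a nonzero signed measure that annihilates all polynomials of degree below $m$. By Lagrange interpolation it cannot be supported on $m$ or fewer points. Replacing $H$ by $(1-\alpha)H+\alpha F$ with $\alpha$ small, I may thus assume that $H$ has at least $m+1$ support points. Let $\mu$ be the restriction of $H$ to an interval $[0,B_0]$ large enough that $\mu$ does too.

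Let $D=M_m(F)-M_m(H)\ge0$. For $N>B_0$, put
$$H^N=H|_{[0,N]}+DN^{-m}\delta_N,\qquad e^N_j=M_j(F)-M_j(H^N)\quad(0\le j\le m).$$
Then $e^N\to0$ as $N\to\infty$. For large $N$, (2) gives $|P_{e^N}|\le1/2$. So $\tilde H^N=H^N+P_{e^N}\mu$ is a probability measure with the same first $m$ moments as $F$. It converges to $H$ weakly and has the same mean, so it converges in $\mathcal W$.

Fix a large $N$, and let $e^{N,k}_j=M_j(F_k)-M_j(H^N)$, which tends to $e_j^N$. For large $k$, the measures $H_k=H^N+P_{e^{N,k}}\mu$ have the required properties with limit $\tilde H^N$. ∎

Define the largest overvaluation of a rule by
$$\Phi(p,h)=\sup_u\big(I(u|h)-\mathbb E_p[u]\big)\in[0,1].$$

**Lemma 3.** *If $I$ is $\varepsilon$-safe at $(t_k)$, then $\sup_p\mathbb P_p(\Phi(p,\mathbf h)>\varepsilon+\delta)\to0$ for every $\delta>0$.*

**Proof.** Fix $p$. There are finitely many histories of length $t$. For each one with $\Phi(p,h)>\varepsilon+\delta$, choose an act $u_h$ and a multiple $z_h\in[0,1]$ of $\delta$ such that
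$$\mathbb E_p[u_h]+\varepsilon<z_h<I(u_h|h).$$
Consider the menu $A_z=\{z\}\cup\{u_h:z_h=z\}$. Its maxmin payoff is at least $z$, and every act in it other than $z$ has expected utility below $z-\varepsilon$. At a history with $z_h=z$, the agent does not choose $z$. The probability of these histories is thus at most the supremum in Definition 1. There are at most $1+1/\delta$ values of $z$. ∎

**Lemma 4.** *Let $I$ be $\varepsilon$-safe at $(t_k)$, and let $\delta>0$. Let $\mathbf p$ be a random DGP whose law is invariant under $\Gamma$, with $\ell_{\mathbf p}\le B'$ with high probability. Then, with high probability, for every act $u$ the fraction of $\sigma\in\Gamma(\mathbf h)$ with*
$$I(u\circ\sigma|\mathbf h)>L(u;\mathbf p,\mathbf h)+\varepsilon+\delta$$
*is at most $\exp(-\delta^2k/(8dB'^2))$.*

**Proof.** Let $f(\sigma)=(\Phi(\mathbf p\circ\sigma,\mathbf h)-\varepsilon)^+$, and let $\bar f$ be its average over $\Gamma(\mathbf h)$. For a fixed $h$, both the law of $\mathbf p$ and the likelihood $\prod_yp(y)^{n_h(y)}$ are invariant under $\Gamma(h)$. So is the conditional law of $\mathbf p$ given $h$. Hence, by Lemma 3,
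$$\mathbb E\bar f=\mathbb E(\Phi(\mathbf p,\mathbf h)-\varepsilon)^+\to0 .$$
With high probability, then, $\bar f\le\delta/2$ and $\ell_{\mathbf p}\le B'$. Fix such a realization $(p,h)$.

Composing $\sigma$ on the left with a transposition swaps two entries of $p\circ\sigma$. This changes every expected utility, and therefore $f$, by at most $B'/k$. Draw $\sigma$ uniformly from $\Gamma(h)$ and reveal its $dk$ values one at a time. Given the past, the permutations compatible with two possible next values are matched bijectively by the transposition of those values. The Doob martingale of $f$ thus has increments bounded by $B'/k$. By Azuma's inequality, the fraction of $\sigma$ with $f(\sigma)>\delta$ is at most
$$\exp\Big(-\frac{(\delta/2)^2}{2dk(B'/k)^2}\Big)=\exp\Big(-\frac{\delta^2k}{8dB'^2}\Big).$$

Now take any $u$, and let $\tau\in\Gamma(h)$ attain $L(u;p,h)$. Whenever $f(\sigma)\le\delta$,
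$$I(u\circ\tau\circ\sigma|h)\le\mathbb E_{p\circ\sigma}[u\circ\tau\circ\sigma]+\varepsilon+\delta=L(u;p,h)+\varepsilon+\delta .$$
Since $\sigma\mapsto\tau\circ\sigma$ is a bijection of $\Gamma(h)$, the claim follows. ∎

**Lemma 5.** *Let $(p_k)$ satisfy Assumption 1, and let $t^{m+1}=O(k^m)$ for some $m\ge1$. Fix $B'\ge B$. Let $H_{x,k}$ be distributions on $[0,B']$ with the same first $m$ moments as $F_x^{p_k}$. Draw $w(x,i)\sim H_{x,k}$ independently, and set $\mathbf p'=w/\sum_yw(y)$, or the uniform distribution if $w=0$. If sets $E_k$ of histories of length $t_k$ have vanishing probability when the DGP is $\mathbf p'$, then they have vanishing probability when it is $p_k\circ\gamma$ with $\gamma$ uniform on $\Gamma$.*

**Proof.** *Step 1: Poisson counts.* Let $s=2t/k$, so $s\to0$. Consider two experiments. In the first the weights are $w=\ell_{p_k}\circ\gamma$. In the second they are the independent weights of the statement. Given $w$, draw independent counts $N(y)\sim\mathrm{Poisson}(sw(y))$. List the outcomes, with these multiplicities, in uniformly random order, and keep the first $t$ if there are that many.

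Given $w\neq0$, the list is distributed as an i.i.d. sequence from $w/\sum_yw(y)$, stopped at an independent Poisson time. In both experiments its length has mean $2t$ and variance at most $2t+s^2dkB'^2=O(t)$. So the length is at least $t$ with high probability. In both experiments, the probability of $E_k$ is therefore $\mathbb E[\phi_k(N)]+o(1)$ for the same function $\phi_k$ with values in $[0,1]$.

Categories are independent in both experiments. Fix one. Let $\mu_i$ be the Poisson law with mean $s\ell_{p_k}(x,i)$, let $f=k^{-1}\sum_i\mu_i$, and let $g=\int\mathrm{Poisson}(sw)\,\mathrm dH_{x,k}(w)$. The counts in this category have law $P=\frac1{k!}\sum_\pi\bigotimes_i\mu_{\pi(i)}$ in the first experiment and $g^{\otimes k}$ in the second.

*Step 2: $P$ is close to $f^{\otimes k}$.* This argument is due to Han and Niles-Weed (2024). Let $S_{ij}=\sum_n\mu_i(n)\mu_j(n)/f(n)$. Expanding the squared likelihood ratio gives
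$$1+\chi^2(P\|f^{\otimes k})=\operatorname{perm}(S)/k! .$$
The matrix $S/k$ is positive semidefinite and has the eigenvalue $\lambda_1=1$ on constant vectors. Its other eigenvalues sum to
$$\operatorname{tr}(S)/k-1\le\sum_n\max_i\mu_i(n)-1\le e^{sB}-1=:b,$$
and $b\to0$. Let $Z$ be a circularly symmetric complex Gaussian vector with covariance $S$. Then $\|Z\|^2/k$ is distributed as $\sum_i\lambda_i\xi_i$, with $\xi_i$ independent standard exponentials. Wick's formula and the inequality between arithmetic and geometric means give
$$\operatorname{perm}(S)=\mathbb E\prod_i|Z_i|^2\le\mathbb E\Big(\sum_i\lambda_i\xi_i\Big)^k=k!\sum_{a_1+\dots+a_k=k}\prod_i\lambda_i^{a_i}\le k!\prod_{i\ge2}\frac1{1-\lambda_i}\le\frac{k!}{1-b}.$$
Hence the total variation distance between $P$ and $f^{\otimes k}$ vanishes.

*Step 3: $\chi^2(f^{\otimes k}\|g^{\otimes k})$ is bounded.* For large $k$, the mean of $H_{x,k}$ is at least $\vartheta=\theta_x/2$. By Jensen's inequality,
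$$g(n)\ge e^{-sB'}(s\vartheta)^n/n! .$$
For $n\le m$, expand $z\mapsto e^{-z}z^n/n!$ to order $m$ at zero. Since the first $m$ moments match, $|f(n)-g(n)|=O(s^{m+1})$. For $n>m$, both $f(n)$ and $g(n)$ are at most $(sB')^n/n!$. Therefore
$$\chi^2(f\|g)\le\sum_{n\le m}O(s^{2m+2-n})+e^{sB'}\sum_{n>m}\frac{(sB'^2/\vartheta)^n}{n!}=O(s^{m+1})=O(1/k).$$
So $(1+\chi^2(f\|g))^k$ is bounded.

By Step 2, I can replace $P$ with $f^{\otimes k}$ in each of the $d$ categories at a cost of $o(1)$. Step 3 and the Cauchy–Schwarz inequality then give
$$\mathbb E_{\text{first}}[\phi_k]\le O(1)\sqrt{\mathbb E_{\text{second}}[\phi_k]}+o(1).\qquad∎$$

**Proof of Theorem 2.** In the final stage, both parts follow from Lemma 3. In every other stage, $V(u\circ\sigma|h)=V(u|h)$ for $\sigma\in\Gamma(h)$. I first prove part 1 in these stages.

*Stage $\infty$ and the proportional stage.* Let $\mathbf p=p_k\circ\gamma$, which has the same profiles as $p_k$. Then $\sup_u|L(u;\mathbf p,\mathbf h)-V(u|\mathbf h)|\to0$ in probability. In stage $\infty$, this follows from part 1 of Lemma 1, inequality (1), and $t/k\to0$. In the proportional stage, it follows from part 2 of Lemma 1, which applies to every sequence of realizations at which $\mathbf p$ passes (T2). These have high probability by part 1 of Theorem 1. Now apply Lemma 4 with $\delta/2$.

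*Stage $m$, with $2\le m<\infty$.* By Lemma 2, each $K_m(F_x)$ has a finite $\delta/(4d)$-net $\mathcal N_x$ whose members have the property in part 2 of that lemma. By (1), for every act $u$ there is a tuple $(H_x)\in\prod_x\mathcal N_x$ with
$$\sum_x\rho(G^u_x,H_x)\le V_m(u)+\delta/4.\tag{3}$$

Fix a tuple. Take the approximating distributions $H_{x,k}\to H_x$, and construct $\mathbf p'$ as in Lemma 5. Its law is invariant under $\Gamma$. The quantity $k^{-1}\sum_yw(y)$ has mean one and variance $O(1/k)$. The empirical distribution of $w(x,\cdot)$ is at expected $\mathcal W$-distance at most $B'/\sqrt k$ from $H_{x,k}$. Hence $\ell_{\mathbf p'}\le2B'$ with high probability, and $F_x^{\mathbf p'}\to H_x$ in probability. Since $t/k\to0$, part 1 of Lemma 1 gives, with high probability,
$$L(u;\mathbf p',\mathbf h)\le\sum_x\rho(G^u_x,H_x)+\delta/4\qquad\text{for all }u .$$

Let $E_k$ be the set of histories $h$ for which there is an act $u$ such that
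$$I(u\circ\sigma|h)>\sum_x\rho(G^u_x,H_x)+\varepsilon+3\delta/4$$
for more than a fraction $e^{-\kappa k}$ of $\sigma\in\Gamma(h)$. By Lemma 4 with $\delta/2$, for small enough $\kappa>0$ the set $E_k$ has vanishing probability under $\mathbf p'$. By Lemma 5, it has vanishing probability under $p_k\circ\gamma$. Take the smallest $\kappa$ and a union bound over the finitely many tuples, and use (3).

*Stage 1.* Repeat the preceding argument with the single tuple
$$H_{x,k}=(1-\eta)\delta_0+\eta\,\delta_{M_1(F_x^{p_k})/\eta}\ \longrightarrow\ H_x=(1-\eta)\delta_0+\eta\,\delta_{\theta_x/\eta}.$$
For $u\in\mathcal U$, $\rho(G^u_x,H_x)=\theta_x\min_iu(x,i)$, so (3) holds.

*Part 2.* A neutral rule has $I(u\circ\sigma|h)=I(u|h)$ for $\sigma\in\Gamma(h)$. By part 1, the event that $I(u|\mathbf h)\le V(u|\mathbf h)+\varepsilon+\delta$ for all $u\in\mathcal U$ has high probability under $p_k\circ\gamma$. This event depends only on the counts and is invariant under $\Gamma$. It therefore has the same probability under $p_k$. ∎

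**Proof of Theorem 1, Part 2.** Since $I^*$ is neutral and $0$-safe, Theorem 2 gives the upper bound.

For the lower bound, recall that $p_k$ passes all the tests with high probability. Take any histories $h_k$ at which it does, any $p'_k\in C(h_k)$, and any acts $u_k$. It suffices to show that
$$\liminf_k\big(\mathbb E_{p'_k}[u_k]-V(u_k|h_k)\big)\ge0.\tag{4}$$
If (T1) applies to order $j$ for all large $k$, then
$$\big|M_j(F_x^{p'_k})-M_j(F_x^{p_k})\big|\le\big(2+M_j(F_x^{p'_k})+M_j(F_x^{p_k})\big)/J,$$
and so $M_j(F^{p'_k}_x)\to M_j(F_x)$.

In stage 1 this holds for $j=1$, and (4) follows from $\mathbb E_{p'_k}[u]\ge\sum_xM_1(F_x^{p'_k})\min_iu(x,i)$. In stage $m$ with $2\le m<\infty$, it holds for all $j\le m$. Then (4) follows from the first parts of Lemmas 1 and 2 and from (1).

In stage $\infty$ and the proportional stage it holds for every $j$, because $J\le\log k$. A compactly supported distribution is determined by its moments, so $F^{p'_k}_x\to F_x$ in $\mathcal W$. Then (4) follows from parts 1 and 2 of Lemma 1, respectively. In the final stage, (T3) gives $\|p'_k-p_k\|_1\to0$. ∎

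**Proof of Corollary 1.** If $t/\sqrt k\to\infty$, choose $J$ so that $t\ge J^6\sqrt k$ for large $k$. As in the preceding proof, whenever $p_k$ passes the tests, the profiles of every $p'_k\in C(h_k)$ have means tending to $\theta_x$ and variances tending to zero. Thus $\|p'_k-q^\theta\|_1\to0$, and $I^*$ has both properties.

Otherwise some subsequence is in stage 1. Take $\eta=\delta=(1-\varepsilon)/3$. Let $u$ equal $0$ on $\lceil\eta k\rceil$ outcomes of each category and $1$ elsewhere. Since $p_k\circ\gamma=p_k$, Theorem 2 shows that, with high probability, an $\varepsilon$-safe rule values some relabeling of $u$ at no more than $\varepsilon+\delta$. Its expected utility tends to $1-\eta>\varepsilon+\delta$. ∎

**Proof of Corollary 2.** Fix $x$, and couple a uniform index $i$ with a variable $W$ whose law is in $K_2(F_x)$. The vector $r_i=\mathbb E[W|i]/(k\theta_x)$ is feasible by Jensen's inequality, and $\mathbb E[Wu(x,i)]=\theta_x\sum_ir_iu(x,i)$. Conversely, a feasible $r$ defines $W=k\theta_xr_i$, with law in $K_2(F_x)$. This proves the first formula.

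By the Cauchy–Schwarz inequality, the minimum is at least $\bar u_x-\sqrt{\chi_x}\,\mathrm{sd}_x(u)$. Equality is immediate if $\mathrm{sd}_x(u)=0$. Otherwise it is attained at $kr_i=1-\sqrt{\chi_x}\,(u(x,i)-\bar u_x)/\mathrm{sd}_x(u)$, which is nonnegative under the stated condition. ∎

**Proof of Proposition 1.** Write $K_\infty(F)=\{F\}$. Since all the profiles have mean one,
$$\psi_m(s)=\max_{H\in K_m(F)}\int_{1-s}^1H^{-1}(v)\,\mathrm dv .$$

(1) Hölder's inequality gives $\psi_m(s)\le M_m(F)^{1/m}s^{1-1/m}$. For the lower bound, apply (2) with $\mu=F$. Fix $D\in(0,1)$ with $C_FD\le1$, and let $s\le D$. Put $e_j=-s^{1-j/m}D^{j/m}$, so that $\|e\|_\infty\le D$. Then
$$H=(1+P_e)F+s\,\delta_{(D/s)^{1/m}}$$
belongs to $K_m(F)$, and so $\psi_m(s)\ge D^{1/m}s^{1-1/m}$.

(2) For $2\le m\le\infty$ and $s\in(0,1)$, one has $s<\psi_m(s)\le\sqrt{M_2(F)s}$. This excludes expected utility and maxmin, the endpoints of both families. A multiplier criterion with $\lambda\in(0,\infty)$ is not positively homogeneous, whereas $V_m$ is.

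Now let $r\in(0,\infty)$. Raising the probability of an event from $s$ to $a\in[s,1]$ costs relative entropy at most $a\log(1/s)$. For small $s$, the criterion $R_r$ therefore gives the bad event a weight of at least $r/\log(1/s)$, which exceeds $\sqrt{M_2(F)s}$.

(3) Let $m<\infty$. The $(m+1)$-th derivative of $w\log w$ never vanishes on $(0,\infty)$. By Rolle's theorem, $w\log w$ agrees with a polynomial of degree at most $m$ at no more than $m+1$ points. Its residual $g$, after projection on these polynomials in $L^2(F)$, is therefore nonzero. It is bounded on the support of $F$. For small $\alpha>0$, the distribution $H=(1+\alpha g)F$ lies in $K_m(F)$ and satisfies
$$r(H)=r(F)+\alpha\int g^2\,\mathrm dF>r(F).$$

Let $W\sim H$ and $\tilde W=(1-b)W+b$. By concavity of the logarithm, for small $b>0$,
$$\mathbb E[W\log\tilde W]\ge(1-b)\,r(H)>r(F).$$
Since $\log\tilde W$ is bounded, there are constants $a_0$ and $a_1>0$ such that $U=a_0-a_1\log\tilde W$ takes values in $[0,1]$. Let $G$ be its law. Because $\mathbb E[\tilde W]=1$, Gibbs' inequality gives $\mathbb E[Z\log\tilde W]\le\mathbb E[Z\log Z]\le r(F)$ for every $Z$ feasible in $R_{r(F)}(G)$. Hence
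$$R_{r(F)}(G)\ge a_0-a_1r(F)>\mathbb E[WU]\ge\rho(G,H)\ge V_m(G).$$

Finally, every $Z\sim F$ is feasible in $R_{r(F)}$, so $R_{r(F)}\le V_\infty$. By part 2, the two criteria differ. ∎
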